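# Global tracking by steering alone for underactuated ships without thrust margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an underactuated ship can globally track an identical vessel while applying exactly the same thrust, which may be the maximal one. The only feedback input is a bounded yaw moment, computed without preview and without measuring the ship's velocities. We use the 3 Degree of Freedom model with diagonal inertia and linear damping, sway being more damped than surge. The reference must be under way, with forward thrust and a drift angle below an explicit bound, and the yaw actuator must have an explicit reserve. A single hysteretic controller then tracks every reference whose heading has no limit. It also succeeds whenever, for some $p>2$, the heading is not the sum of a function of finite $p$-variation and a square integrable function. The exponent is sharp: for $p=2$, no controller with the same thrust limit achieves tracking with stability uniform in the reference, even with an unlimited yaw moment and a finite preview.

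## I. Introduction

A ship that has to join another one of the same class cannot always increase its thrust. The engine setting may be imposed, or the leader may already run at full power. Distance lost along the track can then be recovered only by cutting the leader's turns, which are not known in advance. We determine how much the leader must turn for this to be possible.

Tracking with both a surge force and a yaw moment has been studied extensively. Global results for a persistently exciting reference yaw rate were obtained in [1], [2], and straight lines were admitted in [3]. In [4], Wang and Loría proved uniform global asymptotic stability under persistent excitation. In [5], Krstić and Pettersen obtained global $\kappa$-exponential docking to a leader under way, which need not turn. All these designs act on the surge force and may ask for more thrust than the reference uses. Path following [6] avoids the difficulty by giving up the timing. For point masses of equal speed, Alexander, Bishop and Ghrist [7] related the outcome of simple pursuit to the curvature of the evader's path.

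Our starting point is the work of Laghrouche, Harmouche and Chitour [8]. They consider a reference that obeys the same bounds as the ship and whose heading has no limit. Their controller, however, adds a two-sided correction to the reference thrust, so it needs a thrust margin. Moreover, its convergence mechanism requires more than a non-convergent heading (Remark 1).

In this paper, we solve the problem with equal thrust limits, for references that are under way with limited drift, and with a reserve in yaw. The ship copies the thrust of the reference, so that one bounded input controls all six states. Convergence is global under a condition weaker than non-convergence of the heading, expressed through $p$-variation with $p>2$. For $p=2$, no controller with finite preview gives both convergence and uniform stability. To our knowledge, neither result was known.

The design rests on two facts. First, steering is incrementally passive despite the speed lost in turns. Second, a hysteretic lead angle converts changes of bearing into a decrease of range, however slow they are. The hysteresis operator is the classical one of Prandtl and Ishlinskii [9]. The idea of collecting gains at all dyadic scales comes from Vovk's pathwise counterpart [10] of Lépingle's theorem on the variation of martingales [11].

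Sections II and III describe the model and the problem. Section IV contains the controller and its analysis, and Section V the impossibility result. An example and conclusions follow in Sections VI and VII.

## II. Vessel Model

### A. Physical Model

Let $J$ be the rotation by $\pi/2$, and set $e(\psi)=(\cos\psi,\sin\psi)^T$, $n(\psi)=Je(\psi)$ and $\Pi(\psi)=n(\psi)n(\psi)^T$. The model of [8] is
$$
\begin{aligned}
&\dot x=u\,e(\psi)+v\,n(\psi),\qquad \dot\psi=r,\\
&\dot u=\tfrac1c vr-au+\bar\tau_1,\qquad \dot v=-cur-bv,\qquad \dot r=\kappa uv-dr+\tau_2 .
\end{aligned}\tag{1}
$$
Here $x\in\mathbb R^2$ is the position, $\psi\in\mathbb R$ is the heading, and $u,v,r$ are the surge, sway and yaw velocities. In terms of the inertias $m_i>0$ and dampings $d_i>0$,
$$a=\frac{d_1}{m_1},\quad b=\frac{d_2}{m_2},\quad c=\frac{m_1}{m_2},\quad d=\frac{d_3}{m_3},\quad \kappa=\frac{m_1-m_2}{m_3}.$$
The inputs satisfy $|\bar\tau_1|\le\bar\tau_{1,\max}$ and $|\tau_2|\le\tau_{2,\max}$. We assume throughout that sway is more damped than surge:

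**(H)** $d_1<d_2$ and $a<b$.

### B. Model for control

Let $V=\bar\tau_{1,\max}/a$ be the top speed on a straight course. With $\tau_1=\bar\tau_1/\bar\tau_{1,\max}$, $U=u/V$ and $W=v/(cV)$, one has
$$\dot U=rW-aU+a\tau_1,\qquad \dot W=-rU-bW. \tag{2}$$
The normalized momentum $P=Ue(\psi)+Wn(\psi)$ and the yaw rate obey
$$\dot P=a\tau_1e(\psi)-aP-(b-a)\Pi(\psi)P,\qquad \dot r=N(\psi,P)-dr+\tau_2, \tag{3}$$
where $N(\psi,P)=\beta\,(e(\psi)\cdot P)(n(\psi)\cdot P)$ and $\beta=\kappa cV^2$.

Set $\lambda=1-d_1/d_2\in(0,1)$ and $L=\lambda b/a=b/a-c$. We use two auxiliary points:
$$q=\frac xV+\frac Pa,\qquad \dot q=\tau_1e(\psi)-L\,\Pi(\psi)P, \tag{4}$$
$$\bar q=\frac xV+\frac{cP}b,\qquad \dot{\bar q}=\big((1-\lambda)\tau_1+\lambda U\big)e(\psi). \tag{5}$$
Up to scale, $\bar q$ is the zero-sideslip point of [5]. A similar combination of position and velocity errors appears in [8].

## III. Problem Formulation

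The reference is a solution of (1), marked by the subscript $re$. The tracking error is
$$E=(x-x_{re},\ \psi-\psi_{re},\ u-u_{re},\ v-v_{re},\ r-r_{re}).$$
Write $(U_{re},W_{re})=\rho(\cos\delta,\sin\delta)$, so that $\delta$ is the drift angle of the momentum. Fix any $\rho_0\in(0,1)$ and $r_0,r_1>0$, and let
$$\delta_0=\min\{\arctan(a/b),\ \arccos\lambda\}.$$

**Assumption 1.** The reference thrust is measurable and, on $\mathbb R_+$,
$$0\le\tau_{1,re}\le1,\quad \rho_0\le\rho\le1,\quad |\delta|\le\delta_0,\quad |r_{re}|\le r_0,\quad|\dot r_{re}|\le r_1 .$$

In particular, $\tau_{1,re}\equiv1$ is allowed. For the yaw actuator we require

**C1:** $\tau_{2,\max}>r_1+dr_0+|\beta|/2$.

Some reserve in yaw is needed in general. If $\kappa=0$, then $r+d\psi$ has derivative $\tau_2$, and a lag in this quantity is never recovered when $\tau_{2,re}\equiv\tau_{2,\max}$.

The $p$-variation of a function $\phi$ is the supremum of $\sum_i|\phi(t_{i+1})-\phi(t_i)|^p$ over all finite increasing sequences $(t_i)$.

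**Definition 1.** A reference is *$p$-wandering* if $\psi_{re}$ is not the sum of a function of finite $p$-variation on $\mathbb R_+$ and a function in $L^2(\mathbb R_+)$.

A function of finite $p$-variation has a finite limit, and $\psi_{re}$ is Lipschitz. Any such decomposition therefore forces $\psi_{re}$ to converge. Hence a reference whose heading has no finite limit is $p$-wandering for every $p$.

**Remark 1.** With unit gains and zero yaw errors, the analysis of [8] reduces to
$$\dot w_1=r_{re}w_2-\sigma(w_1),\qquad \dot w_2=-r_{re}w_1,\qquad \sigma(s)=\frac{s}{\max(1,|s|)}.$$
Take $r_{re}=1/(2+2t)$ and $w(0)=(0,1)$. Then $|w|\le1$ and $\|w_1\|_2\le\|r_{re}\|_2=1/2$. Thus $w_2\ge3/4$ for all time, although $\psi_{re}\to\infty$. The proof of [8, Lemma 6] treats $\sigma(w_1)$ as integrable, whereas only $w_1\sigma(w_1)$ is shown to be. The hysteresis introduced below deals with such slow turns.

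## IV. Controller design

We begin with two properties of the momentum equation.

**Lemma 1.** *If $|\tau_1|\le1$ and $|P(0)|\le1$, then $|P|\le1$ on $\mathbb R_+$. Two solutions $P,\hat P$ with the same $\psi$ and $\tau_1$ satisfy $\frac d{dt}|P-\hat P|\le-a|P-\hat P|$.*

*Proof.* Since $(b-a)\Pi\ge0$, (3) gives $P\cdot\dot P\le a|P|-a|P|^2$. For the difference of two solutions, the forcing term cancels. ∎

The controller measures $x$ and $\psi$, and receives the current state and inputs of the reference. It has three parts.

*Observer.* Let $(\hat P,\hat r)$ solve a copy of (3), driven by the ship's $\psi,\tau_1,\tau_2$ and initialized at $(P_{re}(0),r_{re}(0))$. Define
$$z=q_{re}-\frac xV-\frac{\hat P}a,\qquad g=\tau_1\big(e(\psi_{re})-e(\psi)\big)+L\big(\Pi(\psi)\hat P-\Pi(\psi_{re})P_{re}\big). \tag{6}$$
By (1) and (4), $|\dot z-g|\le\max(1,c)|P-\hat P|$.

*Lead angle.* The change in the bearing of $z$ is estimated by
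$$\dot\gamma=\frac{Jz\cdot g}{\max\{|z|,\exp(-t)\}^2},\qquad\gamma(0)=0. \tag{7}$$
For $j\ge1$, let $s_j$ be the output of the stop operator with input $\gamma$ and threshold $2^{-j}$. That is, $s_j(0)=0$ and $\dot s_j=\dot\gamma$, except that $\dot s_j=0$ when $|s_j|=2^{-j}$ and $s_j\dot\gamma>0$. This operator is causal and 2-Lipschitz for the uniform norm [9, Ch. 2]. Set
$$h=\sum_{j\ge1}\mu_js_j,\qquad\mu_j=\frac1{j(j+1)}. \tag{8}$$
Then $|h|\le1/2$ and $|\dot h|\le|\dot\gamma|$. Moreover, almost everywhere,
$$h\dot\gamma=\frac d{dt}\sum_j\frac{\mu_js_j^2}2+D,\qquad D=\sum_j\mu_j2^{-j}|\dot\gamma-\dot s_j|. \tag{9}$$

*Steering law.* For a gain $k>0$, let
$$\ddot\eta+2\dot\eta+\eta=\eta_0,\qquad \eta_0=k\,\frac{z+hJz}{1+|z|},\qquad\eta(0)=\dot\eta(0)=0. \tag{10}$$
The commanded heading is $\psi_d=\psi_{re}+\theta$, with $\theta=\eta\cdot n(\psi_{re})$. Its first two derivatives are available from (10), $r_{re}$ and $\dot r_{re}$. The inputs are
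$$\tau_1=\tau_{1,re},\qquad \tau_2=\ddot\psi_d+d\dot\psi_d-N(\psi,\hat P)-k_2\,\sigma\Big(\psi-\psi_d+\frac{\hat r-\dot\psi_d}d\Big). \tag{11}$$

We can now state the main result.

**Theorem 1.** *Assume (H) and C1, and fix $0<k_2<\tau_{2,\max}-r_1-dr_0-|\beta|/2$. If $k>0$ is small enough, then the controller (6)–(11) has the following properties, for every reference satisfying Assumption 1 and every initial state of the ship.*

*(i) The solution is unique and defined on $\mathbb R_+$, the input bounds are respected, and $E$ is bounded. There are $C,\epsilon_0>0$, independent of the reference, such that $|E(0)|\le\epsilon_0$ implies $\sup_t|E(t)|\le C|E(0)|^{1/2}$.*

*(ii) If the reference is $p$-wandering for some $p>2$, then $E(t)\to0$. This holds in particular if $\psi_{re}$ has no finite limit.*

*(iii) If, for some $T,\epsilon>0$, the oscillation of $\psi_{re}$ is at least $\epsilon$ on every interval of length $T$, then $E$ converges exponentially, with constants depending on the solution.*

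**Proof of Theorem 1.**

The letters $C$ and $c_0$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $k$, on the reference or on the initial state. Differential inequalities hold almost everywhere.

By (10), $|\eta|+|\dot\eta|+|\ddot\eta|\le Ck$, so the same bound holds for $\theta,\dot\theta,\ddot\theta$. Lemma 1 gives $|\hat P|\le1$. Therefore
$$|\tau_2|\le r_1+dr_0+|\beta|/2+k_2+Ck\le\tau_{2,\max}$$
for small $k$. The right-hand side of the closed loop is causal and locally Lipschitz for the uniform norm, so Picard iteration gives a unique solution. It is global because the inputs are bounded.

We first treat the yaw loop and the observer. Let $f=(f_1,f_2,f_3,f_4)$, where
$$f_1=\psi-\psi_d,\quad f_2=f_1+(\hat r-\dot\psi_d)/d,\quad f_3=r-\hat r,\quad f_4=P-\hat P.$$

**Lemma 2.** *There is a fixed norm such that, after some time $t_0$, $|f|\le1$ and $\frac d{dt}\|f\|\le-c_0\|f\|$. If $|f(0)|$ is small enough, one can take $t_0=0$.*

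*Proof.* From (3), (11) and Lemma 1,
$$\dot f_1=d(f_2-f_1)+f_3,\qquad\dot f_2=-\frac{k_2}d\sigma(f_2)+f_3,$$
$$|\dot f_3+df_3|\le|\beta|(2+|f_4|)|f_4|,\qquad\frac d{dt}|f_4|\le-a|f_4|.$$
Hence $f_4,f_3,f_2,f_1$ tend to zero in turn. On $|f|\le1$ the saturation is inactive, and a weighted sum of the $|f_i|$ with sufficiently increasing weights is the required norm. ∎

Now set
$$\zeta=\hat P-P_{re},\qquad X=(\zeta,\eta,\dot\eta,f),\qquad\ell=\frac{|z|}{1+|z|}.$$
Since $\psi-\psi_{re}=\theta+f_1$ and $x-x_{re}=-V(z+\zeta/a)$, we have
$$|g|+|\dot z|\le C(|\theta|+|\zeta|+|f|), \tag{12}$$
$$|E|\le C(|z|+|X|),\qquad|z(0)|+|X(0)|\le C|E(0)|. \tag{13}$$

**Lemma 3.** *There is $t_1\in[t_0,\infty]$ such that $|z|+|X|\le C(|z(t_0)|+|X(t_0)|)$ on $[t_0,t_1)$, and*
$$|X|+|g|+|\dot z|\le Ck\ell\qquad\text{for }t\ge t_1. \tag{14}$$
*If $t_1=\infty$, then $z$ and $X$ tend to zero exponentially.*

*Proof.* By (3), $\frac d{dt}|\zeta|\le-a|\zeta|+C(|\eta|+|f|)$. The filter (10) is Hurwitz and $|\eta_0|\le2k\ell$. With Lemma 2, a weighted sum of norms therefore satisfies
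$$\frac d{dt}\|X\|\le-2\nu\|X\|+\nu Mk\ell\qquad(t\ge t_0),$$
where $\nu,M>0$ are independent of $k$.

Wherever $\|X\|\ge Mk\ell$, we get $\frac d{dt}\|X\|\le-\nu\|X\|$. Since $|\dot\ell|\le|\dot z|\le C\|X\|$, the function $\|X\|-Mk\ell$ is nonincreasing there if $k$ is small. The region $\|X\|\le Mk\ell$ is thus forward invariant.

Let $t_1$ be the first time $t\ge t_0$ in this region. Then (14) follows from (12). Before $t_1$, $X$ decays exponentially, $\ell\le\|X\|/(Mk)$, and integrating (12) bounds $z$. ∎

If $t_1=\infty$, the error converges exponentially. If $z(t_1)=0$, then (14) gives $z=X=0$ from $t_1$ on. In the remaining case, (14) gives $|\dot z|\le|z|/2$ for small $k$. So $z$ never vanishes, and $|z|\exp(t)$ increases to infinity.

Let $t_2\ge t_1$ be the first time at which $|z|\ge\exp(-t)$. Then
$$|z(t)|^2\le\exp(-t)\,|z(t)|\le|z(t_1)|\qquad(t_1\le t<t_2). \tag{15}$$
From now on $t\ge t_2$, so the denominator in (7) equals $|z|^2$. The next lemma is the passivity property of steering.

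**Lemma 4.** *There is a locally Lipschitz function $S$, with $c_0(|\zeta|^2+|\eta-\eta_0|^2)\le S\le Ck^2\ell^2$, such that*
$$\dot S+\eta_0\cdot g\le-c_0(\theta^2+S)+Ck\ell|f|. \tag{16}$$

*Proof.* In this proof, $e,n,U,W,\tau$ stand for $e(\psi_{re}),n(\psi_{re}),U_{re},W_{re},\tau_{1,re}$. Set
$$\zeta_1=\zeta\cdot e,\quad\zeta_2=\zeta\cdot n,\quad m=a\tau+(b-a)U\ge0,\quad R=|f|+\theta^2+|\zeta|^2.$$
Expanding in $\psi-\psi_{re}=\theta+f_1$ gives
$$e(\psi)-e=\theta n+O(R),\qquad \Pi(\psi)\hat P-\Pi(\psi_{re})P_{re}=\zeta_2n-\theta(We+Un)+O(R).$$
Consequently,
$$\dot\zeta=-a\zeta_1e-b\zeta_2n+\theta\big((b-a)We+mn\big)+O(R).$$

Introduce $\chi=\eta\cdot JP_{re}=U\theta-W\,\eta\cdot e$. Since $J\dot P_{re}=a(\tau-U)n+bWe$,
$$\dot\chi=-b\chi+m\theta+\dot\eta\cdot JP_{re}.$$
Using $\chi$ to eliminate $W\,\eta\cdot e$, we obtain from (6) and (14)
$$\eta\cdot g=-(\tau+2LU)\theta^2+L\theta(\chi+\zeta_2)+O(k\ell R).$$

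By (3), $\omega:=\dot\rho/\rho=m\cos\delta/\rho-b$. Consider the storage function
$$Q=\frac L{2b\rho}\big(\chi^2+|\zeta|^2\big).$$
The preceding equations give
$$\dot Q+\eta\cdot g=-\Gamma+O(|\chi||\dot\eta|+k\ell R),$$
where
$$
\begin{aligned}
\Gamma={}&(\tau+2LU)\theta^2+\frac L{b\rho}\Big[\big(b+\tfrac\omega2\big)(\chi^2+\zeta_2^2)-(b\rho+m)\,\theta(\chi+\zeta_2)\Big]\\
&+\frac L{b\rho}\Big[\big(a+\tfrac\omega2\big)\zeta_1^2-(b-a)W\theta\zeta_1\Big].
\end{aligned}
$$

We claim that $\Gamma$ is uniformly positive definite. By Assumption 1, $\sin^2\delta\le\tan^2\delta\le a^2/b^2$. Hence $\omega\ge-a-(b-a)\sin^2\delta\ge-5a/4$, and
$$a+\frac\omega2\ge\frac{3a}8,\qquad b+\frac\omega2=\frac{b\rho+m\cos\delta}{2\rho}\ge\frac b2 .$$
The minimum of $\Gamma$ over $(\chi,\zeta_1,\zeta_2)$ is therefore $\Gamma_0\theta^2$, with
$$\Gamma_0=\tau+2L\rho\cos\delta-\frac Lb\,\frac{(b\rho+m)^2}{b\rho+m\cos\delta}-\frac{L(b-a)^2\rho\sin^2\delta}{4b(a+\omega/2)}.$$

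Recall that $La/b=\lambda$. By the Cauchy–Schwarz inequality, the first subtracted term is at most
$$\frac Lb\Big(b\rho+\frac m{\cos\delta}\Big)=(2L-\lambda)\rho+\frac{\lambda\tau}{\cos\delta}.$$
The second is at most $\frac23\lambda\rho(1-a/b)^2$. Also $2L(1-\cos\delta)\le L\tan^2\delta\le\lambda a/b$. Since $\tau\ge0$ and $\cos\delta\ge\lambda$,
$$\Gamma_0\ge\tau\Big(1-\frac\lambda{\cos\delta}\Big)+\lambda\rho\Big[1-\frac ab-\frac23\Big(1-\frac ab\Big)^2\Big]\ge\frac{\lambda\rho_0}3\Big(1-\frac ab\Big)>0.$$
The coefficients of $\Gamma$ are bounded, so the claim follows. For small $k$ we deduce
$$\dot Q+\eta\cdot g\le-c_0(\theta^2+Q)+C|\dot\eta|^2+Ck\ell|f|. \tag{17}$$

It remains to account for the filter. The vector $Y=(\eta-\eta_0,\dot\eta)$ obeys a Hurwitz linear system with input $\dot\eta_0$. Hence some positive definite quadratic form $B(Y)$ satisfies $\dot B\le-|Y|^2+C|\dot\eta_0|^2$. From $|\dot h|\le|g|/|z|$ and (12),
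$$|\dot\eta_0|\le Ck(|\theta|+|\zeta|+|f|),\qquad|(\eta_0-\eta)\cdot g|\le C|Y|(|\theta|+|\zeta|+|f|).$$
Also $|f|^2\le Ck\ell|f|$ by (14). Take $S=Q+KB$, choosing first $K$ large and then $k$ small. Young's inequality and (17) give (16). The upper bound on $S$ follows from (14). ∎

We now combine passivity and hysteresis. Let $\gamma^*$ be a continuous polar angle of $z$, and set
$$\alpha=\gamma^*+\arctan h-\psi_{re}.$$
By (14), $\alpha$ is Lipschitz on $[t_2,\infty)$.

**Lemma 5.** *The function $\gamma^*-\gamma$ has finite total variation on $[t_2,\infty)$. For some $c_1>0$, depending on $k$ and on the solution,*
$$\ln\frac{|z(t)|}{|z(t_2)|}\le C-\int_{t_2}^t\big[c_1(\sin^2\alpha+\dot\gamma^2)+D\big]. \tag{18}$$

*Proof.* By Lemma 2 and (14),
$$|f(t)|\le Ck|z(t_2)|\exp(-c_0(t-t_2)),\qquad|z(t)|\ge|z(t_2)|\exp(-Ck(t-t_2)).$$
For small $k$ this gives $\int_{t_2}^\infty|f|/|z|\le Ck$. Since $\dot\gamma^*-\dot\gamma=O(|f|/|z|)$, the first claim follows.

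Let $w=1/(k\ell|z|)$. By (14) and Lemma 4, $|\dot w|\le2w|\dot z|/|z|\le Ckw$ and $wS\le Ck$. By (7) and (10),
$$w\,\eta_0\cdot g=\frac d{dt}\ln|z|+h\dot\gamma+O(|f|/|z|).$$
Consider
$$\mathcal V=\ln|z|+wS+\tfrac12\sum_j\mu_js_j^2 .$$
Multiplying (16) by $w$ and using (9), we get, for small $k$,
$$\dot{\mathcal V}\le-c_0w(\theta^2+S)-D+C|f|/|z|. \tag{19}$$
As $0\le\mathcal V-\ln|z|\le C$, it follows that $|z(t)|\le C|z(t_2)|$.

Next, $\eta_0\cdot n(\psi_{re})=k\ell\sqrt{1+h^2}\,\sin\alpha$, and this quantity differs from $\theta$ by at most $|\eta-\eta_0|$. Together with (12) and (14), this yields
$$\frac{k\sin^2\alpha}{1+|z|}\le Cw(\theta^2+S),\qquad\dot\gamma^2\le Cw(\theta^2+S)+C\frac{|f|}{|z|}.$$
Since $z$ is bounded, integrating (19) gives (18). ∎

The last lemma shows what finite hysteretic dissipation implies.

**Lemma 6.** *If $A=\int_{t_2}^\infty D$ is finite, then $\gamma$ and $h$ have finite $p$-variation on $[t_2,\infty)$ for every $p>2$.*

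*Proof.* By (9), $\pi_j=\gamma-s_j$ has total variation at most $Aj(j+1)2^j$. Let $\Delta_i$ be the increments of $\gamma$ over non-overlapping intervals. If $|\Delta_i|\ge2^{2-j}$, the corresponding increment of $\pi_j$ has modulus at least $|\Delta_i|/2$. Hence
$$\sum_{|\Delta_i|\ge2^{2-j}}|\Delta_i|\le2Aj(j+1)2^j.$$
Sorting the increments by dyadic size gives
$$\sum_i|\Delta_i|^p\le(8A)^p+2A\sum_{j\ge2}j(j+1)\,2^j\,2^{(3-j)(p-1)},$$
and the series converges for $p>2$.

Now suppose that $s<t$ and $\pi_j(s)<\pi_j(t)$. Let $t'$ be the first time after $s$ at which $\pi_j=\pi_j(t)$, and let $s'$ be the last time before $t'$ at which $\pi_j=\pi_j(s)$. The function $\pi_j$ increases only where $s_j=2^{-j}$, so $s_j(s')=s_j(t')=2^{-j}$. Thus $\pi_j(t)-\pi_j(s)=\gamma(t')-\gamma(s')$. The decreasing case is symmetric. It follows that
$$|h(t)-h(s)|\le2\operatorname{osc}_{[s,t]}\gamma, \tag{20}$$
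so $h$ has finite $p$-variation as well. ∎

We can now conclude. Statement (i) follows from Lemmas 2 and 3 and from (13), (15) and (18).

For (ii), suppose that $E$ does not tend to zero. By (13) and (14), neither does $z$, so the integral in (18) stays bounded. Then $\sin\alpha\in L^2$, and $\sin\alpha\to0$ by Barbalat's lemma. By continuity, $\alpha$ converges to a multiple $\alpha_\infty$ of $\pi$, and $\alpha-\alpha_\infty\in L^2$. Write
$$\psi_{re}=(\gamma^*+\arctan h-\alpha_\infty)-(\alpha-\alpha_\infty).$$
By Lemmas 5 and 6, the first term has finite $p$-variation for every $p>2$. Extend it by a constant to $[0,t_2]$. This shows that the reference is not $p$-wandering for any $p>2$.

For (iii), by (18) it suffices to show that
$$\liminf_{t\to\infty}\int_t^{t+T}(\sin^2\alpha+\dot\gamma^2)>0 .$$
Otherwise these integrals tend to zero along a sequence of intervals going to infinity. On these intervals the oscillations of $\gamma$, $h$ and $\gamma^*$ tend to zero. Since $\alpha$ is Lipschitz, $\sin\alpha$ tends to zero uniformly on them, so the oscillation of $\alpha$ does too. The oscillation of $\psi_{re}$ then tends to zero, a contradiction. This proves Theorem 1. ∎

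**Remark 2.** If only the terms $j\le j_0$ are kept in (8), the controller has finitely many states and (18) remains valid. Finiteness of $\int D$ then makes $\pi_{j_0}$ converge. By (20), this controller tracks every reference satisfying Assumption 1 for which $\lim_{t\to\infty}\operatorname{osc}_{[t,\infty)}\psi_{re}>6\cdot2^{-j_0}$.

## V. Sharpness of the exponent

We now give the controller much more freedom. For a fixed initial state of the ship, a *controller with preview $H\ge0$* is any rule that assigns inputs $(\tau_1,\tau_2)$ to each reference, subject to two conditions:

- $\tau_1$ is measurable with $|\tau_1|\le1$, and $\tau_2$ is locally integrable;
- references that agree on $[0,t+H]$ produce inputs that agree on $[0,t]$.

Let $\mathcal R$ be the set of 2-wandering references that satisfy Assumption 1, have $\tau_{1,re}\equiv1$, and start at the origin with $(\psi,U,W,r)=(0,1,0,0)$.

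**Theorem 2.** *Assume (H), and let $H\ge0$ and $\Lambda>0$. Let the ship start at distance $\Lambda$ astern of the reference, with the same heading and velocities. No controller with preview $H$ achieves both*
$$\sup_{\mathcal R}\ \sup_{t\ge0}|E(t)|<\infty\qquad\text{and}\qquad E(t)\to0\ \text{ for every reference in }\mathcal R .$$

Since $\Lambda$ can be arbitrarily small, statements (i) and (ii) of Theorem 1 cannot hold together for $p=2$.

**Proof of Theorem 2.**

We build a random reference. Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs.

**Lemma 7.** *For every $\varepsilon>0$ there are $\Delta_j>0$, with $\sum_j\Delta_j^2\le\varepsilon^2$, such that the sequence $\phi_j=\sum_{i\le j}\epsilon_i\Delta_i$ almost surely has infinite 2-variation.*

*Proof.* We use two classical facts. Brownian paths on $[0,1]$ almost surely have infinite 2-variation (Lévy; see [12]). The linearly interpolated simple random walk of $l$ steps, rescaled to $[0,1]$ and divided by $\sqrt l$, converges in law in $C[0,1]$ to Brownian motion (Donsker; see [13]).

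The paths of 2-variation greater than a given $K$ form an open set. The rescaled walk therefore lies in this set with probability tending to one. By convexity, its 2-variation can be computed at the nodes.

Let the $i$-th block of the sequence $(\Delta_j)$ consist of $l_i$ steps of size $\varepsilon2^{-i}/\sqrt{l_i}$. Choose $l_i$ so large that this block has 2-variation greater than one with probability at least $1-2^{-i}$. The Borel–Cantelli lemma concludes. ∎

Let $F$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Consider the full-thrust reference with the initial state above and heading
$$\psi_{re}(t)=\sum_{j\ge1}\epsilon_j\Delta_jF(t-H-2j).$$
It satisfies $|r_{re}|+|\dot r_{re}|\le C\varepsilon$ and $\|r_{re}\|_2\le C\varepsilon$. By (2) and Lemma 1, $|W_{re}|\le C\varepsilon$ and $0\le1-U_{re}\le C\varepsilon^2$. Thus Assumption 1 holds for small $\varepsilon$.

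This reference is almost surely 2-wandering. Indeed, suppose that $\psi_{re}=\psi^a+\psi^b$, with $\psi^a$ of finite 2-variation and $\psi^b\in L^2$. By Fubini's theorem, some $t\in[H+1,H+2]$ satisfies $\sum_j\psi^b(t+2j)^2<\infty$. The sequence $\phi_j=\psi_{re}(t+2j)$ then has finite 2-variation, an event of probability zero.

We next bound the time lost by the reference. From (2), $b\|W_{re}\|_2\le\|r_{re}\|_2$ and
$$a\int_0^\infty(1-U_{re})\le\|r_{re}\|_2\|W_{re}\|_2\le C\varepsilon^2 .$$
On $[2j,2j+2]$, the difference $\psi_{re}-\phi_j$ involves only steps $i$ with $j-H-1\le i\le j$, where $\phi_0=0$. Hence, with a constant depending on $H$,
$$\sum_{j\ge0}I_j\le C_H\varepsilon^2,\qquad I_j=\int_{2j}^{2j+2}\Big[\lambda(1-U_{re})+\tfrac12(\psi_{re}-\phi_j)^2\Big]. \tag{21}$$

The vectors
$$\xi_j=\frac{e(\phi_j)}{\prod_{i\le j}\cos\Delta_i}$$
form a martingale, and $|\xi_j|\le2$ if $\varepsilon\le1$. Let $Z=\bar q_{re}-\bar q$. By (5) and Lemma 1, $|\dot{\bar q}|\le1$ whatever the controller does, while $\bar q_{re}$ has speed $1-\lambda(1-U_{re})$. Therefore
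$$\xi_j\cdot Z(2j+2)\ge\xi_j\cdot Z(2j)-2I_j .$$

Even with preview $H$, the vector $Z(2j)$ depends only on $\epsilon_1,\dots,\epsilon_{j-1}$. So $\mathbb E[\xi_j\cdot Z(2j)]=\mathbb E[\xi_{j-1}\cdot Z(2j)]$ for $j\ge1$. Summing and using (21), we obtain for every $j$
$$\mathbb E[\xi_j\cdot Z(2j+2)]\ge\frac\Lambda V-2C_H\varepsilon^2\ge\frac\Lambda{2V},$$
provided $\varepsilon$ is small enough.

If both properties in the statement held, $Z$ would almost surely be bounded by a fixed constant and tend to zero. By dominated convergence the left-hand side would tend to zero, a contradiction. ∎

## VI. Example

We translate Assumption 1 into conditions on the reference thrust and yaw rate. With $m=a\tau_{1,re}+(b-a)\rho\cos\delta$, equation (2) reads
$$\dot\rho=m\cos\delta-b\rho,\qquad\dot\delta=-r_{re}-\frac m\rho\sin\delta .$$
Suppose that $0<\tau_0\le\tau_{1,re}\le1$ and
$$|r_{re}|\le\big(a\tau_0+(b-a)\cos\delta_0\big)\sin\delta_0 .$$
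Then the region $\rho_0\le\rho\le1$, $|\delta|\le\delta_0$ is invariant for every $0<\rho_0\le a\tau_0\cos\delta_0/b$.

The 32 m monohull used in [8] has $a=0.179\ \mathrm s^{-1}$, $b=0.561\ \mathrm s^{-1}$ and $\lambda=0.778$. It satisfies (H), and $\delta_0\approx17.7^\circ$. For references that start in this region and have bounded yaw acceleration, Assumption 1 thus admits every forward thrust profile bounded away from zero, with yaw rates up to $0.11$ rad/s. At full thrust it admits yaw rates up to $0.16$ rad/s, that is, a complete turn in about 40 seconds.

## VII. Conclusion

For references under way with limited drift, and with a reserve in yaw, global tracking needs neither a thrust margin nor thrust feedback. A heading without a limit is enough. On the scale of $p$-variation, the threshold for uniformly stable causal tracking is exactly $p=2$, and no finite preview changes it. References that stop, reverse or exceed the drift bound are not covered, nor are nonlinear damping and disturbances.
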